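# Controlling Population Forgetting under Kernel Drift: Chained Orthogonal Gradient Descent and Matching Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient projection protects an old task in continual learning (CL) by keeping updates orthogonal to the model's gradients on $m$ stored inputs. Its population guarantees in the Neural Tangent Kernel (NTK) regime treat the kernel as independent of those inputs, which is no longer true once features are learned. We remove this restriction. Let $G$ bound the gradient norm, let $G/R$ be the Lipschitz constant of the gradient, and let $L$ be the length of later training. We propose *Chained Orthogonal Gradient Descent*, which projects away gradient *differences* on held-out unlabeled inputs. With small steps and Lipschitz losses, it keeps the expected population forgetting at $O(GL\sqrt{(1+L/R)/m})$ throughout training, for any later tasks and any number of parameters. It never blocks a direction that has been harmless over the last stretch of length $R$. In the additive model with drifting kernels, we prove a matching lower bound for every learner that sees the old task through stored gradients and keeps making progress on new tasks. Finally, we construct smooth models on which existing methods fall short. OGD and OGD+ can forget a constant amount with memory proportional to the number of parameters. Against adaptively chosen tasks, every method that corrects its steps with one gradient per stored input is limited to the rate $m^{-1/3}$.

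## 1 Introduction

A continual learner must acquire new tasks without losing old ones, a failure known as *catastrophic forgetting* (McCloskey & Cohen, 1989). Orthogonal Gradient Descent (OGD) addresses it by storing gradients on old inputs and moving only in their orthogonal complement (Farajtabar et al., 2020). These gradients become stale as the features change, so OGD+ recomputes them after every task (Bennani et al., 2020). Anonymous (n.d.), whose work is our starting point, show that recomputation makes the cross-task kernel vanish on the stored data of all earlier tasks, and they bound forgetting in population risk during training.

Recomputation matters only when the kernel moves. Two difficulties then arise. (1) The trajectory depends on the stored inputs, and the later kernels depend on the trajectory. A Rademacher bound that holds these kernels fixed no longer applies. (2) Without lower bounds, one cannot tell whether the remaining forgetting is due to the algorithm or to the size of the memory.

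We address both difficulties. The underlying phenomenon is that feature drift *uses up* a memory: after an input has influenced the parameters, later features may treat it differently from the rest of its distribution. Small drift, however, can be tracked with few fresh inputs, provided they are used to measure the change in the gradient.

Our contributions are as follows.

- We propose *Chained OGD* and bound its expected population forgetting at all training times, for any model with bounded, Hölder-continuous gradients of exponent at least $1/2$. No dimension or lazy-training assumption is needed (Theorem 4).
- In the additive kernel model, we prove that this bound is optimal among learners that keep making progress. We also determine the cost of discarding old constraints sooner. The bounds match up to constants, or up to logarithms at exponent $1/2$ (Theorem 1).
- We construct a smooth model with $O(m)$ parameters and three fixed tasks on which OGD and OGD+ forget half of the first task, for every choice of memory (Theorem 2).
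- For smooth models and adaptively chosen tasks, we show that the best dimension-free rate with one gradient per stored input is $m^{-1/3}$ (Theorem 3). Chained OGD uses two and attains $m^{-1/2}$.

**Related Work.** Table 1 compares the closest analyses. Appendix B discusses them and credits the techniques we borrow.

Table 1: Comparison with the closest analyses of forgetting.

| Work | Method | Forgetting measured on | Kernel |
|---|---|---|---|
| Bennani et al. (2020) | SGD, OGD | stored samples | fixed |
| Doan et al. (2021) | SGD, OGD, PCA-OGD | datasets | fixed |
| Anonymous (n.d.) | SGD, OGD, OGD+ | population | task-dependent, treated as given |
| Zheng et al. (2026) | SGD without memory | population | unrestricted (smooth losses) |
| This paper | Chained OGD, lower bounds | population | may depend on the stored inputs |

## 2 Preliminary

### 2.1 Problem Setup

There are $T$ tasks with distributions $\mathcal D_\tau$ and population losses $\mathcal L_\tau(f)=\mathbb E_{\mathcal D_\tau}\ell(f(x),y)$. Outputs are scalar, and $\ell$ is $\rho$-Lipschitz in its first argument. Let $f_\tau^*$ be the model at the end of task $\tau$. As in Anonymous (n.d.), the *forgetting* at an iterate $f_t$ of task $T$ is

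$$F_t=\frac1{T-1}\sum_{\tau<T}\big(\mathcal L_\tau(f_t)-\mathcal L_\tau(f_\tau^*)\big).\tag{1}$$

It suffices to study one protected task. Write $\mathcal D$ for its input distribution, $f_0$ for the model when it ends, and $\|h\|_{\mathcal D}=\mathbb E_{x\sim\mathcal D}|h(x)|$. Its term in (1) is at most $\rho\|f_t-f_0\|_{\mathcal D}$ in absolute value. Equality holds for the absolute loss with labels $f_0(x)$. We therefore call $\|f_t-f_0\|_{\mathcal D}$ the *population forgetting*.

The *memory* consists of $m$ unlabeled inputs $x_1,\dots,x_m$, drawn i.i.d. from $\mathcal D$ and held out from training. We write $S$ for the set of their values.

Later training takes $N$ steps. At step $t=0,\dots,N-1$, the current task supplies a *proposal* $g_t\in\mathbb R^p$ with $\|g_t\|\le\eta$, such as a step of any optimizer. The learner applies an *update* $\Delta_t$ with $\|\Delta_t\|\le\eta$. The *training length* is $L=N\eta$.

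### 2.2 Drifting Kernels for Continual Learning

Each step has a feature map $\phi_t$ with values in $\mathbb R^p$. We consider two models.

(1) *Network model.* Here $\theta_{t+1}=\theta_t+\Delta_t$, $f_t=f(\cdot;\theta_t)$ and $\phi_t=\nabla_\theta f(\cdot;\theta_t)$. We interpolate $\theta_t$ linearly for real $t$, so that $f_{t+1}-f_t=\int_t^{t+1}\langle\phi_s,\Delta_t\rangle\,ds$.

(2) *Kernel model.* Here $f_{t+1}=f_t+\langle\phi_t,\Delta_t\rangle$. This is the additive model with task-dependent kernels of Anonymous (n.d.), with a step in the role of a task.

In both models, $\phi_t$ and $g_t$ may depend arbitrarily on the earlier updates and on randomness independent of the memory. The learner may be randomized. It observes the features only through $\phi_s(x_i)$ for $s\le t$. We write $\|\phi\|_2^2=\mathbb E_{x\sim\mathcal D}\|\phi(x)\|^2$.

**Assumption 1.** *There are $G>0$, $R\ge\eta$ and $\alpha\in[1/2,1]$ such that, almost surely,*

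$$\|\phi_t\|_2\le G,\qquad \|\phi_t-\phi_s\|_2\le G\big(\eta|t-s|/R\big)^\alpha\tag{2}$$

*for all steps $s,t$. In the network model, $s$ may be real.*

Thus $L/R$ counts how many times the features can be completely replaced, and the NTK regime is the limit $L/R\to0$. A model with $G$-bounded, $\beta$-Lipschitz gradients satisfies (2) with $\alpha=1$ and $R=G/\beta$.

The exponent $1/2$ arises from ReLU gates. Take $f(x;\theta)=k^{-1/2}\sum_{j\le k}\pm\langle\theta^j,x\rangle_+$ with $x$ uniform on the unit sphere. If every $\|\theta^j\|\ge r$, then

$$\|\nabla f(\cdot;\theta)-\nabla f(\cdot;\tilde\theta)\|_2^2=\frac1{k\pi}\sum_j\angle(\theta^j,\tilde\theta^j)\le\frac1k\sum_j\frac{\|\theta^j-\tilde\theta^j\|}{r}\le\frac{\|\theta-\tilde\theta\|}{r\sqrt k}.$$

A learner that never moves never forgets, so we also need to require progress. Call $v$ *harmless* at step $s$ if $\langle\phi_s(x),v\rangle=0$ for $\mathcal D$-almost every $x$. Let $\Pi_t$ project onto the directions that are harmless at every step $s\le t$.

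**Definition 1.** *A learner is* plastic *if $\langle g_t,\Delta_t\rangle\ge\frac12\|\Pi_tg_t\|^2$ almost surely at every step. It has* delay $W$ *if*

$$\Delta_t-g_t\in\operatorname{span}\{\phi_s(x):x\in S,\ t-W<s\le t\}.$$

A plastic learner makes at least half the first-order progress of an oracle that knows $\mathcal D$ and applies $\Pi_tg_t$. A learner with delay $W$ never alters the proposal along a direction that left the memory unaffected during the last $W$ steps.

## 3 Theoretical Result

Our first theorem gives the trade-off between forgetting, memory, drift and delay.

**Theorem 1.** *Consider the kernel model under Assumption 1, with $m\ge1+L/R$. For an integer $W\ge1$, put $w=W\eta$ and*

$$\mathcal F(w)=GL\sqrt{\frac{1+L/\min\{w,R\}}{m}},\qquad w_0=\Big(\frac{R^{2\alpha}L}{m}\Big)^{1/(1+2\alpha)}.$$

*(a) Some plastic learner with delay $W$ satisfies $\mathbb E\max_{t\le N}\|f_t-f_0\|_{\mathcal D}\le C\mathcal F(w)$ on every instance. Here $C$ depends only on $\alpha$ if $\alpha>1/2$, and $C=O(\log^{3/2}(2m))$ if $\alpha=1/2$.*

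*(b) Every plastic learner has an instance with $\mathbb E\|f_N-f_0\|_{\mathcal D}\ge c\,\mathcal F(R)$.*

*(c) If $w\ge w_0$, every plastic learner with delay $W$ has an instance with $\mathbb E\|f_N-f_0\|_{\mathcal D}\ge c\,\mathcal F(w)$.*

*The constant $c>0$ is absolute. In (b) and (c), the dimension is polynomial in $m$ and the proposals are fixed in advance.*

The proof is in Appendix D. Theorem 4 extends part (a) to networks. The result has two consequences.

(1) *Drift.* For $\alpha>1/2$, forgetting $\epsilon\le GL$ requires memory of order $(GL/\epsilon)^2(1+L/R)$, and this suffices. Each complete replacement of the features costs as much memory as the whole fixed-kernel problem. When $L<2R$, the hard instance in (b) is a linear model, so the rate is optimal for networks in that range as well.

(2) *Delay.* Keeping constraints for longer than $R$ does not improve the rate, while discarding them sooner makes it worse. For $\alpha=1$ and fixed $G,L,R$, the rate passes from $m^{-1/2}$ at $w=R$ to $m^{-1/3}$ at $w=w_0$.

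We next examine two design choices of existing methods.

### 3.1 The Impact of Memory Reuse

OGD+ uses the whole memory at every refresh.

> **Q1:** Does a vanishing cross-task kernel on the memory control population forgetting?

**Theorem 2.** *For every $m$ there are a model with $26m+2$ parameters and three fixed tasks that can be fitted simultaneously. On the inputs of the first task, the gradient is everywhere $4$-bounded and $32$-Lipschitz. Start from $\theta=0$, which solves the first task, and train the other two in turn to convergence by projected gradient flow on the squared loss.*

*(a) Take any memory of at most $m$ inputs from the first task, and any schedule for refreshing or keeping their gradients. OGD and OGD+ fit both later tasks along a path of length at most $3$ and never change a prediction on the memory. Their final population forgetting is at least $1/2$.*

*(b) Chained OGD, with $m$ i.i.d. inputs and $\eta\le m^{-1/2}/8$, fits both later tasks with expected population forgetting $O(m^{-1/2})$.*

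The proof is in Appendix E.

**Remark 1.** *No bound for OGD+ that depends only on $G,R,L,m$ can tend to zero as $m\to\infty$, however the memory is selected. The independence between later kernels and earlier samples in NTK analyses is therefore essential.*

### 3.2 The Impact of Releasing Gradients

One could instead ration the memory and use new inputs at each refresh. Call a learner a *one-gradient learner* if, at every step,

$$\Delta_t-g_t\in\operatorname{span}\{\phi_{s(x)}(x):x\in S\}$$

for some times $s(x)\le t$, which it may choose anew at each step. With any subsampling rule, this class contains OGD, the version of OGD+ that releases older gradients, PCA-OGD (Doan et al., 2021), GEM (Lopez-Paz & Ranzato, 2017), A-GEM (Chaudhry et al., 2019a), and SGD with replay and steps of length at most $\eta$.

> **Q2:** Can a better schedule make one of these methods optimal?

**Theorem 3.** *Let $\eta\le m^{-1/3}/12$. There are a network and a rule choosing each proposal from the past iterates, with $L\le1$, $G=11$, $R=1$ and $\alpha=1$, such that every one-gradient learner has*

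$$\|f_N-f_0\|_{\mathcal D}\ge m^{-1/3}/384$$

*for every memory of size $m$. Conversely, some one-gradient learner has expected population forgetting $O(m^{-1/3})$ on all instances with these constants.*

The proof is in Appendix F. The network has exponentially many parameters, so the theorem concerns dimension-free rates.

## 4 Chained OGD Algorithm

### 4.1 Projecting Away Gradient Differences

> **Q3:** How can the cross-task kernel be made small on the whole old distribution?

We write the current feature map as a sum of increments over dyadic time intervals. Each increment is protected with inputs that are drawn after it has been determined. Short intervals are numerous, but their increments are small and need few inputs.

Fix a window of $2^J$ steps with $2^J\eta\le R$. Let $j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$, and call $J-j(t)$ the *depth* of $t$. Define

$$\psi_t=\begin{cases}\phi_t,&j(t)=J,\\ \phi_t-\phi_{t-2^{j(t)}},&j(t)<J.\end{cases}$$

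The *chain* $\mathcal C_t$ is the set of times visited by starting from $t$ and applying $s\mapsto s-2^{j(s)}$ until a multiple of $2^J$ is reached. It has at most one element of each depth, and

$$\phi_t=\sum_{s\in\mathcal C_t}\psi_s.\tag{3}$$

The number of inputs used at depth $i$ is $b_i=\lfloor b\,2^{-(\alpha+1/2)i}\rfloor$, where

$$K=\lceil N/2^J\rceil,\qquad I=\lceil\log_2m\rceil,\qquad A=\sum_{i=0}^I2^{-(2\alpha-1)i/4},\qquad b=\frac m{KA}.$$

We have $A<7$ for $\alpha=1$. In general $A$ is bounded in terms of $\alpha$ when $\alpha>1/2$, and $A=I+1$ when $\alpha=1/2$.

**Algorithm 1: Chained OGD.** The inputs are the memory, $N$, $J$, $\alpha$ and a tolerance $\xi\ge0$. For $t=0,\dots,N-1$:

1. Take the next $b_{J-j(t)}$ unused inputs as a block $M_t$, and store $\psi_t(x)$ for $x\in M_t$.
2. Discard the blocks $M_s$ with $s\notin\mathcal C_t$.
3. Define $Q_t(v)=\sum_{s\in\mathcal C_t}\frac1{|M_s|}\sum_{x\in M_s}|\langle\psi_s(x),v\rangle|$, omitting empty blocks.
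4. Let $\Delta_t$ be the point nearest to $g_t$ in $\{v:Q_t(v)\le\xi\eta\}$.

For $\xi=0$, step 4 is the usual OGD projection applied to the stored vectors.

### 4.2 Forgetting and Plasticity of Chained OGD

**Theorem 4.** *Suppose Assumption 1 holds in either model, and let $\varepsilon=9A^{3/2}G\sqrt{K/m}$.*

*(a) Algorithm 1 uses at most $m$ inputs and $2m$ gradient evaluations on them. It holds at most $m/K$ stored vectors at each projection.*

*(b) It satisfies*

$$\mathbb E\max_{t\le N}\|f_t-f_0\|_{\mathcal D}\le L\big(\varepsilon+\xi+G(\eta/R)^\alpha\big).\tag{4}$$

*The last term is absent in the kernel model. The bound also holds if step 4 is replaced by any rule that ignores the unused inputs and ensures $\|\Delta_t\|\le\eta$ and $Q_t(\Delta_t)\le\xi\eta$.*

*(c) It is plastic and has delay $2^J$. Almost surely, $\langle\Delta_t,v\rangle=\langle g_t,v\rangle$ for every $v$ that was harmless during the last $2^J$ steps.*

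*(d) Let $\xi>0$ and fix $t$. With probability at least $1-2\varepsilon/\xi$, we have $\|\Delta_t-g_t\|\le\|v-g_t\|$ for all $v$ with $\|v\|\le\eta$ and*

$$\max_{t-2^J<s\le t}\|\langle\phi_s,v\rangle\|_{\mathcal D}\le\frac{\xi\eta}{4I+2}.$$

The proof is in Appendix C. With the largest admissible window, $K\le1+2L/R$. Part (d) shows that the algorithm also competes with updates that are only approximately harmless.

**Corollary 1.** *Give each earlier task its own independent memory of size $m$ and its own counter, and project onto the intersection of the sets in step 4. Suppose Assumption 1 holds for each earlier task and training after the first task has length at most $L$. Then, with the maximum taken over the iterates of task $T$,*

$$\mathbb E\max_t|F_t|\le\rho L\big(\varepsilon+\xi+G(\eta/R)^\alpha\big).$$

**Remark 2.** *Let $\xi=0$ and let $P_t$ be the projector in step 4. The proof gives a random variable $\Lambda_t$ with $\mathbb E\Lambda_t\le\varepsilon$ such that*

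$$\mathbb E_{x\sim\mathcal D}\big|\langle\phi_t(x),P_t\phi_t(x')\rangle\big|\le\Lambda_t\|\phi_t(x')\|$$

*for all new inputs $x'$ simultaneously. The left side is the population version of the projected cross-task kernel, so this answers Q3.*

**Comparison between OGD+ and Chained OGD.** OGD+ evaluates $m$ gradients at each refresh and freezes up to $m$ directions per task. Chained OGD evaluates at most $2m$ gradients over the entire run and freezes at most $m/K$ directions per task. In exchange, it keeps up to $J+1$ parameter checkpoints per counter.

## 5 Conclusion

When features drift, orthogonality on the memory does not by itself protect the old distribution. Projecting away gradient differences on fresh inputs gives a dimension-free guarantee with the fixed-kernel dependence on memory size, up to logarithms at Hölder exponent $1/2$. In the kernel model, its dependence on drift is optimal in the same sense, as is its dependence on delay for $w\ge w_0$. Appendix A lists the limitations.

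## References

Anonymous. Understanding the dynamics of forgetting and generalization in continual learning via the neural tangent kernel. Manuscript under review, n.d.

I. Amir, T. Koren, and R. Livni. SGD generalizes better than GD (and regularization doesn't help). *COLT*, 2021.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

H. Asi, V. Feldman, T. Koren, and K. Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*, 2021.

M. A. Bennani, T. Doan, and M. Sugiyama. Generalisation guarantees for continual learning with orthogonal gradient descent. arXiv:2006.11942, 2020.

A. Chaudhry, M. Ranzato, M. Rohrbach, and M. Elhoseiny. Efficient lifelong learning with A-GEM. *ICLR*, 2019a.

A. Chaudhry et al. On tiny episodic memories in continual learning. arXiv:1902.10486, 2019b.

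X. Chen, C. Papadimitriou, and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.

T. Doan, M. A. Bennani, B. Mazoure, G. Rabusseau, and P. Alquier. A theoretical analysis of catastrophic forgetting through the NTK overlap matrix. *AISTATS*, 2021.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

M. Farajtabar, N. Azizan, A. Mott, and A. Li. Orthogonal gradient descent for continual learning. *AISTATS*, 2020.

V. Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. *NeurIPS*, 2016.

M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. *FOCS*, 2014.

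D. Lopez-Paz and M. Ranzato. Gradient episodic memory for continual learning. *NeurIPS*, 2017.

M. McCloskey and N. Cohen. Catastrophic interference in connectionist networks: The sequential learning problem. *Psychology of Learning and Motivation*, 1989.

M. Schliserman, U. Sherman, and T. Koren. The dimension strikes back with gradients: Generalization of gradient methods in stochastic convex optimization. *ALT*, 2025.

S. Shalev-Shwartz and S. Ben-David. *Understanding Machine Learning*. Cambridge University Press, 2014.

T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. *COLT*, 2015.

E. Verwimp, M. De Lange, and T. Tuytelaars. Rehearsal revealed: The limits and merits of revisiting samples in continual learning. *ICCV*, 2021.

P. Xu. Information required to preserve past learning. arXiv:2612.50215, 2026.

G. Zheng, Y. Sun, P. Wang, E. Yang, J. Lyu, X. Cao, D. Tao, and L. Shen. Fine-grained analysis of catastrophic forgetting in continual learning via algorithmic stability. arXiv:2610.31551, 2026.

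## A Additional Statement

**Limitations.** The upper bounds hold in expectation and grow with the training length. Algorithm 1 needs held-out inputs and values for $N$, $R$ and $\alpha$. Its plasticity guarantee concerns individual steps and does not imply convergence on an arbitrary new task. The lower bounds in terms of drift and delay are proved only in the kernel model. The models in Theorems 2 and 3 are purpose-built, and we do not claim that standard architectures fail in this way. We report no experiments.

## B Related Works

**Empirical studies in CL.** Whether repeated use of a small memory leads to overfitting has been discussed by Lopez-Paz & Ranzato (2017), Chaudhry et al. (2019b) and Verwimp et al. (2021). Bennani et al. (2020) observed that kernel variation harms OGD and called for a theory outside the NTK regime.

**Theoretical analysis of CL.** Bennani et al. (2020) and Doan et al. (2021) analyze projection with a fixed feature map. We take the population metric, the task-dependent kernels and the focus on intermediate iterates from Anonymous (n.d.). Zheng et al. (2026) bound the population forgetting of SGD for general smooth losses by algorithmic stability. Their bounds involve the alignment of task gradients and do not concern a memory. Chen et al. (2022) and Xu (2026) study memory in bits, for PAC learning and for linear regression updates respectively. Our resource is the number of stored inputs, and the obstruction is the dependence of later features on those inputs.

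**Techniques.** Estimating increments at several scales comes from chaining, multilevel Monte Carlo (Giles, 2008) and variance reduction (Fang et al., 2018). The closest sampling schedule is the binary tree of Asi et al. (2021). Those algorithms track a mean, whereas we control the absolute change of predictions uniformly over update directions.

The gap between one and two gradients per input parallels the oracle separation of Arjevani et al. (2023), although we allow unlimited queries and count only distinct inputs. Tracing the inputs a learner has used and then hiding information from them is the strategy of Hardt & Ullman (2014) and Steinke & Ullman (2015). Our tracing statistic is related to that of Dwork et al. (2015). Indexing bad directions by subsets of the data follows Feldman (2016), Amir et al. (2021) and Schliserman et al. (2025).

## C Proof of Theorem 4

### C.1 Rademacher Complexity of One Block

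We use two standard facts (Shalev-Shwartz & Ben-David, 2014, Lemmas 26.2 and 26.9). Let $\hat{\mathbb E}$ average over $k$ i.i.d. inputs, and let $\sigma_i$ be independent uniform signs.

- *Symmetrization.* For a function class $\mathcal H$ and either sign, $\mathbb E\sup_{h\in\mathcal H}\pm(\hat{\mathbb E}h-\mathbb E_{\mathcal D}h)\le2\,\mathbb E\sup_{h\in\mathcal H}\frac1k\sum_i\sigma_ih(x_i)$.
- *Contraction.* Composing every $h$ with a fixed $1$-Lipschitz function does not increase the right side.

**Lemma 1.** *Let $\psi$ be a fixed feature map and $k\ge0$, with $\hat{\mathbb E}=0$ when $k=0$. Define*

$$Z=\sup_{\|v\|\le1}\Big|\hat{\mathbb E}|\langle\psi,v\rangle|-\|\langle\psi,v\rangle\|_{\mathcal D}\Big|.$$

*Then $\mathbb EZ\le6\|\psi\|_2/\sqrt{1+k}$. If $k=0$, then $Z\le\|\psi\|_2$.*

*Proof.* The case $k=0$ is the Cauchy–Schwarz inequality. Let $k\ge1$. Both one-sided suprema are nonnegative, since $v=0$ is allowed, so $Z$ is at most their sum. By symmetrization and contraction, each has expectation at most

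$$2\,\mathbb E\Big\|\frac1k\sum_i\sigma_i\psi(x_i)\Big\|\le\frac{2\|\psi\|_2}{\sqrt k}.$$

Finally, $4/\sqrt k\le6/\sqrt{1+k}$. ∎

### C.2 Bound on Memory

If $b_i\ge1$, then $2^i\le b\le m$, and hence $i\le I$. A window contains at most $2^i$ steps of depth $i$. It therefore uses at most

$$\sum_{i\le I}2^ib_i\le b\sum_{i\le I}2^{-(\alpha-1/2)i}\le bA=m/K$$

inputs. There are $K$ windows, each chain lies within one window, and each input requires at most two gradients. This proves (a).

### C.3 Bound on Forgetting

Let $Z_s$ be the quantity in Lemma 1 for the map $\psi_s$ and the block $M_s$. Put $\Lambda_t=\sum_{s\in\mathcal C_t}Z_s$.

The map $\psi_s$ is determined by earlier blocks and by randomness independent of the memory. The block sizes are deterministic, so $M_s$ is independent of $\psi_s$, and Lemma 1 applies conditionally. If $s$ has depth $i$, then (2) and $2^J\eta\le R$ give $\|\psi_s\|_2\le G2^{-\alpha i}$. Since $1+b_i\ge b\,2^{-(\alpha+1/2)i}$,

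$$\mathbb EZ_s\le\frac{6G}{\sqrt b}\,2^{-(2\alpha-1)i/4}.$$

For $i>I$ the block is empty, and $Z_s\le G2^{-i/2}$. A chain has at most one element of each depth, so

$$\mathbb E\Lambda_t\le\frac{6GA}{\sqrt b}+G\sum_{i>I}2^{-i/2}\le6A^{3/2}G\sqrt{\frac Km}+\frac{3G}{\sqrt m}\le\varepsilon.\tag{5}$$

By (3) and the triangle inequality, every $v$ satisfies

$$\|\langle\phi_t,v\rangle\|_{\mathcal D}\le\sum_{s\in\mathcal C_t}\|\langle\psi_s,v\rangle\|_{\mathcal D}\le Q_t(v)+\Lambda_t\|v\|.\tag{6}$$

This holds for all $v$ at once, so it applies to $\Delta_t$ even though $\Delta_t$ depends on the blocks. In the kernel model we obtain $\|f_{t+1}-f_t\|_{\mathcal D}\le\eta(\xi+\Lambda_t)$. In the network model there is the additional term

$$\int_t^{t+1}\|\langle\phi_s-\phi_t,\Delta_t\rangle\|_{\mathcal D}\,ds\le\eta G(\eta/R)^\alpha.$$

Summing over $t$ and using (5) proves (b).

Taking $v=P_t\phi_t(x')$ in (6) proves Remark 2. For Corollary 1, the update is feasible for every earlier task and ignores all unused inputs. Apply (b) to each task, padding with zero updates if necessary, and average in (1).

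### C.4 Bound on Plasticity

Let $U$ be the span of the stored vectors. The set in step 4 is closed, convex and invariant under translations by $U^\perp$. Hence $\Delta_t-g_t\in U$. All gradients involved belong to the current window, so the delay is $2^J$.

For $\mathcal D$-almost every $x$, the vector $\psi_s(x)$ lies in the range of $\mathbb E_{\mathcal D}[\psi_s\psi_s^\top]$. By independence, this holds almost surely for all $x\in M_s$. A direction that was harmless during the last $2^J$ steps lies in the kernel of this matrix for each $s\in\mathcal C_t$. It is therefore orthogonal to $U$, and the update agrees with the proposal along it. In particular, $\Pi_t\Delta_t=\Pi_tg_t$.

The set in step 4 contains zero, so $\langle g_t,\Delta_t\rangle\ge\|\Delta_t\|^2$. This gives both $\|\Delta_t\|\le\eta$ and $\langle g_t,\Delta_t\rangle\ge\|\Pi_tg_t\|^2$, and proves (c).

Now let $v$ be as in (d). A chain has one block of depth zero and at most $I$ other nonempty blocks. Thus

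$$Q_t(v)\le(2I+1)\frac{\xi\eta}{4I+2}+\Lambda_t\eta=(\xi/2+\Lambda_t)\eta.$$

By (5) and Markov's inequality, $\Lambda_t\le\xi/2$ with probability at least $1-2\varepsilon/\xi$. On that event every such $v$ is feasible in step 4, which proves (d). ∎

## D Proof of Theorem 1

### D.1 Upper Bound

Choose the largest $J$ with $2^J\le\min\{W,R/\eta\}$. Then $K\le1+2L/\min\{w,R\}$. Theorem 4 with $\xi=0$ proves (a), with $C=9\sqrt2A^{3/2}$.

In all remaining constructions, $\mathcal D$ is uniform on $[n]=\{1,\dots,n\}$ with $n=2m$. At least half of its mass therefore lies outside $S$.

### D.2 Lower Bound for Every Plastic Learner

**Stages.** Let $H=\lceil R/\eta\rceil$, so that $R\le H\eta\le2R$. We divide time into $K$ stages and give each step an amplitude $\lambda_t$.

- If $N<2H$, use one stage of $N$ steps with $\lambda_t=1$.
- Otherwise use $K=\lfloor N/(2H)\rfloor$ stages of $2H$ steps. At position $i=0,\dots,2H-1$ of a stage, set $\lambda_t=\min\{i,2H-i\}/H$. On leftover steps, set $\phi_t=0$ and $g_t=0$.

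Let $\omega=\eta\sum_t\lambda_t$, summed over one stage. In both cases,

$$K\omega\ge L/4,\qquad (1+L/R)/9\le K\le m.\tag{7}$$

Put $\delta=\frac18\sqrt{K/m}$ and $\zeta=\delta/(16(m+2))$.

**Features.** Stage $r$ has its own block of coordinates $\mathbb R\times\mathbb R^d$. It also has an independent, uniformly random orthonormal frame $h,e_1,\dots,e_n$ in $\mathbb R^d$, and a set $B_r\subset[n]$ with $B_1=\emptyset$. Within this block, set

$$z_x=e_x+\delta h,\qquad \phi_t(x)=\tfrac G4\lambda_t\,\mathbf 1[x\notin B_r]\,(\delta,z_x),\qquad g_t=\eta(1,0).$$

At the end of the stage, let $(V_0,V)$ be the part of $\omega^{-1}\sum_t\lambda_t\Delta_t$ in this block, with the sum taken over the stage. Its norm is at most one. Define

$$T_r=\{x\notin B_r:|\langle V,e_x\rangle|>\zeta\},\qquad B_{r+1}=B_r\cup T_r.$$

We have $\|\phi_t(x)\|\le G\lambda_t/2$. The amplitude changes by at most $1/H$ per step and vanishes between stages. Hence

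$$\|\phi_t(x)-\phi_s(x)\|\le G\min\{1,|t-s|/H\}\le G(\eta|t-s|/R)^\alpha,$$

so Assumption 1 holds.

**The learner must move.** The vector $(1,-h)$ is harmless at every step, so $\|\Pi_tg_t\|^2\ge\eta^2/2$. Plasticity forces the first coordinate of $\Delta_t$ in this block to be at least $\eta/4$. Thus $V_0\ge1/4$.

**Tracing.** Let $S_r=S\setminus B_r$ and $q=h-\delta\sum_{x\in S_r}e_x$. Condition on the memory, the learner's randomness, the earlier frames and $(z_x)_{x\in S_r}$. This determines $V$.

The vector $q$ and the vectors $e_x$ with $x\notin S_r$ are orthogonal to every $z_{x'}$ with $x'\in S_r$. The conditional law of the frame is invariant under orthogonal maps that fix these $z_{x'}$. Each of the former vectors is therefore uniform on a sphere in a subspace of dimension at least $d-m$. Its squared norm is at most $1+m$, so its inner product with $V$ has second moment at most $(1+m)/(d-m)$.

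Choose an integer $d\ge m+2K(n+1)(m+1)/\zeta^2$ of size polynomial in $m$. By Markov's inequality and a union bound, with probability at least $1/2$ every stage satisfies

$$|\langle V,q\rangle|\le\zeta,\qquad |\langle V,e_x\rangle|\le\zeta\quad\text{for all }x\notin S_r.\tag{8}$$

Assume (8). The sets $T_r$ are then disjoint subsets of $S$, so $\sum_r\sqrt{|T_r|}\le\sqrt{Km}$. Bessel's inequality gives $\sum_{x\in T_r}|\langle V,e_x\rangle|\le\sqrt{|T_r|}$. From the definition of $q$,

$$|\langle V,h\rangle|\le\zeta+\delta\big(\sqrt{|T_r|}+m\zeta\big)\le\delta\sqrt{|T_r|}+(m+1)\zeta.$$

**Forgetting.** An input $x\notin S$ belongs to no $B_r$. During stage $r$ its prediction changes by

$$\frac{G\omega}4\big(\delta V_0+\delta\langle V,h\rangle+\langle V,e_x\rangle\big)\ge\frac{G\omega}4\Big(\frac\delta4-\delta^2\sqrt{|T_r|}-(m+2)\zeta\Big).$$

Summing over the stages gives

$$f_N(x)-f_0(x)\ge\frac{GK\omega\delta}4\Big(\frac14-\frac18-\frac1{16}\Big)\ge\frac{GL\delta}{256}.$$

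Therefore $\mathbb E\|f_N-f_0\|_{\mathcal D}\ge GL\delta/1024$. Together with (7), this proves (b). If $L<2R$, then $N<2H$ and the features are constant, so the instance is a linear model.

### D.3 Lower Bound for a Given Delay

If $w\ge R$ or $L<8w$, then $\mathcal F(w)\le3\mathcal F(R)$ and part (b) applies. Assume therefore that $w_0\le w<R$ and $L\ge8w$.

Use $K=\lfloor L/(8w)\rfloor\ge L/(16w)$ stages of $8W$ steps, and put $\delta=\frac15\sqrt{K/m}$. The condition $w\ge w_0$ implies $\delta\le(w/R)^\alpha\le1$.

Take fixed orthonormal vectors $e_1,\dots,e_n,u_1,\dots,u_K$. At position $i=0,\dots,8W-1$ of stage $r$, set

$$\lambda_t=\min\{1,i/W,8-i/W\},\qquad \phi_t(x)=\tfrac G2\big(e_x+\delta\lambda_t\mathbf 1[x\notin B_r]u_r\big),\qquad g_t=\eta u_r.$$

Here $B_r$ is the set of $x$ for which some update before stage $r$ had a nonzero $e_x$-coordinate. On leftover steps, set $\lambda_t=0$ and $g_t=0$. Assumption 1 holds because $\|\phi_t(x)\|\le G$ and

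$$\|\phi_t(x)-\phi_s(x)\|\le G\delta\min\{1,|t-s|/W\}\le G(\eta|t-s|/R)^\alpha.$$

By the delay condition, no update has an $e_x$-coordinate with $x\notin S$. So the numbers $k_r=|B_{r+1}\setminus B_r|$ sum to at most $m$.

At the $5W$ positions with $2W\le i<7W$, the last $W$ feature maps coincide. At these steps,

$$\Delta_t=\eta u_r+\sum_{x\in S}\gamma_x\big(e_x+\delta\mathbf 1[x\notin B_r]u_r\big),\qquad\|\gamma\|\le\|\Delta_t\|\le\eta.$$

At most $k_r$ of the coefficients with $x\notin B_r$ are nonzero. Hence $\langle\Delta_t,u_r\rangle\ge\eta(1-\delta\sqrt{k_r})$. At the other $3W$ positions, $\lambda_t\langle\Delta_t,u_r\rangle\ge-\eta$. For every $x\notin S$, it follows that

$$f_N(x)-f_0(x)\ge\frac{G\delta w}2\sum_r\big(2-5\delta\sqrt{k_r}\big)\ge\frac{G\delta wK}2\ge\frac{GL\delta}{32}.$$

Since $\delta\ge\frac1{20}\sqrt{L/(wm)}$, this proves (c). ∎

## E Proof of Theorem 2

In the construction, the second task makes the projection write the memory into the parameters. The third task then steers the parameters toward a defect that is invisible on that memory.

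### E.1 Construction

Choose unit vectors $c_B\in\mathbb R^{12n}$, indexed by $B\subset[n]$, with $\langle c_B,c_{B'}\rangle\le1/2$ for $B\ne B'$. They exist because, by Hoeffding's inequality, independent normalized sign vectors fail with probability at most $4^ne^{-3n/2}<1$.

Let $h_B(u)=(1-4\|u-c_B\|^2)_+^2$. These functions are supported on balls of radius $1/2$ with disjoint interiors. Their gradients have norm at most $3.1$ and vanish on the boundary. Inside the balls, their Hessians have norm at most $32$.

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $0$ below $0.1$ and equal to $1$ above $0.4$. For $a\in\mathbb R^n$, define

$$C(a)=\sum_Bc_B\prod_{x\in B}\chi(\sqrt n\,a_x)\prod_{x\notin B}\big(1-\chi(\sqrt n\,a_x)\big).$$

The parameters are $\theta=(a,u,z_1,z_2)\in\mathbb R^{13n+2}$. On the inputs $x\in[n]$ and two further inputs $x',x''$, the model is

$$f(x;\theta)=a_x+\sum_{B\ni x}h_B(u),\qquad f(x';\theta)=\frac1{\sqrt n}\sum_xa_x+z_1,\qquad f(x'';\theta)=\langle C(a),u\rangle+z_2.$$

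On $[n]$, the gradient is $4$-bounded and $32$-Lipschitz, so we may take $G=4$ and $R=1/8$.

Task 1 has input distribution $\mathcal D$ and label zero. Tasks 2 and 3 are the single examples $(x',1)$ and $(x'',2)$. The point $\theta=0$ solves task 1, and $(0,0,1,2)$ solves all three.

### E.2 OGD and OGD+

Let $B=[n]\setminus S$. Near $u=0$, the gradient at $x\in S$ is the coordinate vector of $a_x$. The projected flow on task 2 therefore follows

$$a=\mu\mathbf 1_B/\sqrt n,\qquad u=0,\qquad z_1=\mu,\qquad z_2=0,$$

with $\mu$ increasing to $1/(1+|B|/n)\ge1/2$. In a neighborhood of the final $a$, we have $C=c_B$.

On task 3, the gradient at $x''$ is thus $(0,c_B,0,1)$. Consider the segment $u=\nu c_B$, $z_2=\nu$ for $0\le\nu\le1$. For $B'\ne B$,

$$\|\nu c_B-c_{B'}\|^2\ge\nu^2-\nu+1\ge3/4.$$

Only $h_B$ can be nonzero near this segment, and $h_B$ does not enter $f(x;\theta)$ for $x\in S$. The gradients on $S$ therefore remain the same coordinate vectors, whenever they are evaluated. They are orthogonal to $(0,c_B,0,1)$, and so is the gradient at $x'$.

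Consequently the flow follows the segment to $\nu=1$ and fits task 3. The predictions on $S$ never change, and task 2 remains fitted. The total length is at most $1+\sqrt2$. At the end, $f(x;\theta)\ge1$ for every $x\in B$. This proves (a).

### E.3 Chained OGD

Use $\xi=0$ and the largest admissible window. Run the projected flow, and advance the counter whenever the path has grown by $\eta$ or a task ends. The displacement during each such step has norm at most $\eta$ and is orthogonal to the stored vectors, so Theorem 4(b) applies.

During task 2, no stored vector has a $z_1$-coordinate. During task 3, none has a $z_2$-coordinate. The projected gradient of the current output therefore has norm at least one. The residual decays exponentially in time, and its absolute value decreases by at least one per unit of path length.

Task 2 starts with residual $1$ and leaves $u=0$ and $z_2=0$. Task 3 then starts with residual $2$. The total length is at most $3$, so we may take $L\le3+2\eta$. The output at $x'$ is linear and its gradient is stored during task 3, provided its root block is nonempty. We ensure this by always keeping that single gradient. Thus both later tasks end up fitted, and (4) gives (b). ∎

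## F Proof of Theorem 3

### F.1 Lower Bound

Let $\sigma$ be the largest multiple of $\eta$ not exceeding $m^{-1/3}/12$. Then $\sigma\ge m^{-1/3}/24$. Put $K=\lfloor1/(3\sigma)\rfloor\ge1/(4\sigma)$.

Let $\chi(s)=6s^5-15s^4+10s^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. It is $C^2$, with $0\le\chi'\le2$, $|\chi''|\le6$ and $\chi'(0)=\chi'(1)=0$.

The parameters are $a\in\mathbb R^n$ and a pair $(u_{r,B},v_{r,B})$ for each $r\in[K]$ and $B\subset[n]$. All start at zero. Define

$$f(x;\theta)=a_x+\sigma^2\sum_r\sum_{B\not\ni x}\Big[1-\big(1-\chi(u_{r,B}/\sigma)\big)\big(1-\chi(v_{r,B}/\sigma)\big)\Big].\tag{9}$$

The Hessian is block diagonal with norm at most $6+4=10$. The gradient at zero has norm one, so on the unit ball it has norm at most $11$. Every bracket in (9) is nonnegative.

For stage $r$, let $B_r$ be the set of $x$ whose coordinate $a_x$ was changed by some earlier update, and write $(u,v)=(u_{r,B_r},v_{r,B_r})$. The stage proposes to increase $u$ by $\eta$ for $2\sigma/\eta$ steps, and then to increase $v$ by $\eta$ for $\sigma/\eta$ steps. Each proposal is a gradient step on a linear loss, and $L=3K\sigma\le1$.

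A one-gradient update has the form $\Delta_t=g_t+\sum_{x\in S}\gamma_x\phi_{s(x)}(x)$. Its $a$-part is $\gamma$, so $\|\gamma\|\le\eta$ and $B_r\subset S$. Call stage $r$ *cheap* if $k_r=|B_{r+1}\setminus B_r|\le1/(64\sigma^2)$. At most $64\sigma^2m\le1/(8\sigma)$ stages are not cheap, so at least $1/(8\sigma)$ are cheap.

Consider a cheap stage. The partial derivatives in $u$ and $v$ vanish for $x\in B_r$. For other $x$ they are

$$\partial_uf=\sigma\chi'(u/\sigma)\big(1-\chi(v/\sigma)\big),\qquad\partial_vf=\sigma\big(1-\chi(u/\sigma)\big)\chi'(v/\sigma).$$

Both vanish at $u=v=0$, so these coordinates are still zero when the stage begins. At each step of the stage, the learner's correction changes $u$ by at most $2\sigma\sqrt{k_r}\,\eta\le\eta/4$.

In the first phase, $v$ stays zero and $u$ reaches at least $3\sigma/2$. In the second phase, $u$ stays at least $5\sigma/4$. Thus $\partial_vf$ vanishes at every iterate so far, and $v$ reaches exactly $\sigma$. No later proposal involves $v$, and $\chi'(1)=0$. By induction, no gradient ever has a $v$-coordinate, and $v=\sigma$ from then on. The bracket of this stage in (9) is therefore permanently equal to one.

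For $x\notin S$, we have $a_x=0$, and $x$ lies in no $B_r$. Each cheap stage contributes $\sigma^2$ to its prediction, so $f_N(x)\ge\sigma/8$. Since $f_0=0$,

$$\|f_N-f_0\|_{\mathcal D}\ge\sigma/16\ge m^{-1/3}/384.$$

### F.2 Upper Bound

Choose an integer $W$ with $m^{-1/3}/2\le W\eta\le m^{-1/3}$. There are $K=\lceil N/W\rceil\le3m^{1/3}$ windows of $W$ steps. At the start of each window, store the current gradients on $\lfloor m/K\rfloor$ unused inputs, and project them away throughout the window. This is a one-gradient learner.

Apply Lemma 1 to the feature map at the start of the window, and apply (2) to the drift since then. Each step satisfies

$$\mathbb E\|f_{t+1}-f_t\|_{\mathcal D}\le\eta\Big(6G\sqrt{K/m}+\frac{GW\eta}{R}\Big)=O(\eta\,m^{-1/3}).$$

Summing over the $N\le1/\eta$ steps completes the proof. ∎
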